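# A short proof of uniqueness for meromorphic functions sharing a set around a Borel direction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S$ be the Frank–Reinders set with $n\ge 11$ elements. Xu and Wang proved that a meromorphic function $f$ of infinite order coincides with any function $g$, subject to a growth condition, that shares $S$ with it, counting multiplicities, in an angle around a Borel direction of $f$. We give a short proof that uses only classical Nevanlinna theory and needs $g$ only to be nonconstant. The main step writes $f$ as a quotient of two holomorphic functions of small growth.

**Key words:** Meromorphic function; shared set; Borel direction; logarithmic derivative.

**Mathematics Subject Classification (2010):** 30D30, 30D35.

## 1 Introduction and main results

Volume 20, number 7 of the *Journal of Computational Analysis and Applications* contains several independent articles. This paper concerns the one by Xu and Wang [10], whose main result is their Theorem 1.4.

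The symbols $m$, $N$, $\overline N$ and $T$ have their usual meaning in Nevanlinna theory [6], and $\mathbb D$ is the unit disc. Fix an integer $n\ge 11$ and a complex number $c\ne0,1$. Put

$$P(w)=\frac{(n-1)(n-2)}2w^n-n(n-2)w^{n-1}+\frac{n(n-1)}2w^{n-2}-c,\qquad S=\{w:P(w)=0\}.$$

Then

$$P'(w)=\frac{n(n-1)(n-2)}2\,w^{n-3}(w-1)^2,\qquad P(0)=-c,\qquad P(1)=1-c, \tag{1}$$

so the zeros of $P$ are simple. Two meromorphic functions $f,g$ *share $S$ CM* in a region if $P(f)$ and $P(g)$ have the same zeros there, with the same multiplicities. We write $\Omega(\alpha,\beta)=\{z\neq0:\alpha\le\arg z\le\beta\}$. The number of $a$-points of $f$ in this angle with $|z|\le r$, counted with multiplicity, is $n(\Omega(\alpha,\beta,r),f=a)$.

In 1998, Frank and Reinders settled the case of the whole plane.

**Theorem 1.1** (see [4]). *Two nonconstant meromorphic functions in $\mathbb C$ that share $S$ CM in $\mathbb C$ are identical.*

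Fujimoto [5] extended this to a class of polynomials. Recently Huang and Yao [7] obtained other sets, with seven elements, that have this property, conditionally on the algebraic degeneracy of entire curves on surfaces of general type. Uniqueness in angles goes back to Zheng [12], and Long and Wu [8] proved a five-value theorem around a Borel direction. The latter setting requires two definitions.

**Definition 1.1.** Let $f$ have infinite order. An *order function* of $f$ is a function $\rho(r)$, continuous and nondecreasing for large $r$, such that $\rho(r)\to\infty$ and $U(r)=r^{\rho(r)}$ satisfies

$$\log U\Big(r+\frac r{\log U(r)}\Big)\sim\log U(r),\qquad \limsup_{r\to\infty}\frac{\log T(r,f)}{\log U(r)}=1 .$$

The class $M(\rho(r))$ consists of the meromorphic functions $g$ with $0<\limsup_{r\to\infty}\log T(r,g)/\log U(r)\le1$.

**Definition 1.2.** The ray $\arg z=\theta$ is a *Borel direction of order $\rho(r)$* of $f$ if, for each $\varepsilon\in(0,\pi)$ and all $a\in\widehat{\mathbb C}$ with at most two exceptions,

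$$\limsup_{r\to\infty}\frac{\log n(\Omega(\theta-\varepsilon,\theta+\varepsilon,r),f=a)}{\rho(r)\log r}=1. \tag{2}$$

In 2016, Xu and Wang obtained the result that we reprove.

**Theorem 1.2** (see [10, Theorem 1.4]). *Let $f$ be meromorphic in $\mathbb C$, of infinite order, with order function $\rho(r)$ and a Borel direction $\arg z=\theta$ of order $\rho(r)$. If $g\in M(\rho(r))$ shares $S$ CM with $f$ in $\Omega(\theta-\varepsilon,\theta+\varepsilon)$ for some $\varepsilon\in(0,\pi)$, then $f\equiv g$.*

We deduce it from the following statement, which has no growth hypothesis.

**Theorem 1.3.** *Let $0<\varepsilon<\pi$, and let $f\not\equiv g$ be nonconstant meromorphic functions in $\mathbb C$ that share $S$ CM in $\Omega(\theta-\varepsilon,\theta+\varepsilon)$. Then for every $a\in\widehat{\mathbb C}$,*

$$n\big(\Omega(\theta-\tfrac\varepsilon2,\theta+\tfrac\varepsilon2,r),f=a\big)=O\big(r^{\pi/(2\varepsilon)}\log r\big)\qquad(r\to\infty).$$

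The usual argument for such results (see [2, 4, 5, 10]) starts from the function $H$ in (4) below. It bounds the number of simple shared points by the number of poles of $H$. It then combines this bound with the second main theorem for both $f$ and $g$, keeping track of ramification terms. The proof in [10] also needs Nevanlinna's angular characteristic and Chuang's criterion for Borel directions.

We replace all of this by Lemma 2.2. An explicit multiple $\Psi$ of $H^2$ has the property that $\Psi$ and $f\Psi$ have no poles and have small proximity functions. Hence, unless $H\equiv0$, the function $f=f\Psi/\Psi$ is itself small. This step needs no comparison of counting functions and no second main theorem.

The other ideas come from earlier work. The function $H$ and its vanishing at simple shared points are standard. The use of $\Psi$ is modelled on the vanishing theorem for jet differentials of Green–Griffiths and Siu–Yeung (see [9]); compare also the regular forms in [1]. Passing from an angle to the disc is a known device [11], and shared sets in the disc were studied by Fang [3]. Lemma 2.3 is the concluding argument of Frank and Reinders, including their discriminant, and we prove it in full. Theorem 1.1 and the lemmas of [10] are not used.

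## 2 Some Lemmas

Besides the first main theorem and the elementary rules for $T$, we need two textbook results.

**Lemma 2.1** (see [6, Chapter 2]).

*(i) If $u\not\equiv0$ is meromorphic in $\mathbb D$, then*

$$m(r,u'/u)=O\Big(\log^+T(r,u)+\log\frac1{1-r}\Big)$$

*as $r\to1$ outside a set $E$ with $\int_E dr/(1-r)<\infty$.*

*(ii) If $u$ is nonconstant and meromorphic in $\mathbb C$, and $a_1,\dots,a_q\in\mathbb C$ are distinct, then*

$$(q-2)T(r,u)\le\sum_{j=1}^q\overline N\Big(r,\frac1{u-a_j}\Big)+o(T(r,u))$$

*as $r\to\infty$ outside a set of finite measure.*

**Lemma 2.2.** *Let $f,g$ be nonconstant meromorphic functions in $\mathbb D$ that share $S$ CM. Then either*

$$\frac1{P(f)}=\frac A{P(g)}+B \tag{3}$$

*for constants $A\ne0$ and $B$, or $T(r,f)=O\big(\log\frac1{1-r}\big)$ as $r\to1$ outside a set $E$ with $\int_E dr/(1-r)<\infty$.*

**Proof:** Put

$$F=\frac1{P(f)},\qquad G=\frac1{P(g)},\qquad H=\frac{F''}{F'}-\frac{G''}{G'} . \tag{4}$$

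If $H\equiv0$, two integrations give (3). Suppose that $H\not\equiv0$, and set

$$\omega_f=\frac{\big(f(f-1)f'\big)^2}{P(f)},\qquad \omega_g=\frac{\big(g(g-1)g'\big)^2}{P(g)},\qquad \Psi=H^2\omega_f\,\omega_g\not\equiv0 .$$

We first show that $\Psi$ and $f\Psi$ are holomorphic at every point $z_0\in\mathbb D$.

**Case 1:** *$P(f)$ and $P(g)$ have a zero of order $k\geq1$ at $z_0$.* Here $f$ is finite, and $\omega_f,\omega_g$ have order at least $2(k-1)-k=k-2$. The functions $F',G'$ have poles of the same order, so $H$ is holomorphic. This suffices when $k\ge2$.

When $k=1$, each of $F',G'$ has the form $C(z-z_0)^{-2}\big(1+O((z-z_0)^2)\big)$ with $C\neq0$, because a derivative has no residue. Thus $H(z_0)=0$, and $H^2$ cancels the possible double pole of $\omega_f\omega_g$.

**Case 2:** *$F$ and $G$ are holomorphic at $z_0$.* We claim that $\omega_f$ and $f\omega_f$ are holomorphic at $z_0$, and vanish at least twice if $F'(z_0)=0$.

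If $f(z_0)$ is finite, then $P(f(z_0))\ne0$, and by (1), $F'(z_0)=0$ implies that $f(f-1)f'$ vanishes at $z_0$. The claim follows. If $f$ has a pole of order $k$, then $f\omega_f$ has order

$$nk-5k-2(k+1)=(n-7)k-2\ge2,$$

since $n\ge11$, and $\omega_f$ has still higher order. This proves the claim, and the same holds for $g$.

Now $H$ has at most a simple pole at $z_0$, and has none unless $F'$ or $G'$ vanishes there. So any pole of $H^2$ is cancelled in both $\Psi$ and $f\Psi$.

It remains to estimate the proximity functions. Put $T(r)=T(r,f)+T(r,g)$. Let $R(r)$ denote any quantity that is $O\big(\log^+T(r)+\log\frac1{1-r}\big)$ outside a set $E$ as in Lemma 2.1(i). We have

$$T(r,F')\le 2T(r,F)+m(r,F'/F)+O(1)=O(T(r))+R(r),$$

and likewise for $G'$. Lemma 2.1(i), applied to $F'$ and $G'$, gives $m(r,H)=R(r)$.

Write $S=\{s_1,\dots,s_n\}$ and let $j\in\{0,1\}$. The rational function $(w-s_1)w^{j+2}(w-1)^2/P(w)$ vanishes at infinity and has only simple poles. Its partial fraction expansion gives

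$$f^j\omega_f=\frac{f'}{f-s_1}\sum_{i=2}^n c_{ij}\,\frac{f'}{f-s_i}$$

with constants $c_{ij}$. Hence $m(r,f^j\omega_f)=R(r)$, and similarly $m(r,\omega_g)=R(r)$. Since $\Psi$ and $f\Psi$ have no poles,

$$T(r,f)\le T(r,f\Psi)+T(r,1/\Psi)=m(r,f\Psi)+m(r,\Psi)+O(1)=R(r).$$

By symmetry $T(r,g)=R(r)$, so $T(r)=R(r)$. Absorbing the term $\log^+T(r)$ into the left side proves the lemma. □

**Lemma 2.3** (cf. [4]). *If nonconstant meromorphic functions $f,g$ in $\mathbb C$ satisfy (3) with $A\ne0$, then $f\equiv g$.*

**Proof:** By (1), a polynomial $P-b$ has at most one multiple zero. This zero has order $n-2$ if $b=-c$, and order $3$ if $b=1-c$; there is none for other $b$. Thus $P+c$ has exactly three distinct zeros, and every other $P-b$ has at least $n-2$. In all cases there are two simple zeros and a third zero of order less than $n$.

Suppose first that $B\ne0$. A zero of $P(g)+A/B$ is then a pole of $P(f)$ of the same order, so this order is at least $n$. Therefore $g$ takes two simple zeros of $P+A/B$ only with multiplicity at least $n$, and a third zero only with multiplicity at least $2$. Lemma 2.1(ii) gives

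$$T(r,g)\le\Big(\frac2n+\frac12+o(1)\Big)T(r,g),$$

which is impossible. Hence $B=0$.

Now $P(g)=AP(f)$, so $T(r,g)=T(r,f)+O(1)$ and $P(g)+Ac=A(P(f)+c)$. If $A\ne1$, the polynomial $P+Ac$ has at least $n-2$ distinct zeros. The function $g$ takes these values only where $f$ takes one of the three zeros of $P+c$. Lemma 2.1(ii) gives $(n-4)T(r,g)\le(3+o(1))T(r,g)$, which is again impossible. Hence $P(f)=P(g)$.

With $h=f/g$, this equation becomes

$$(n-1)(n-2)(h^n-1)g^2-2n(n-2)(h^{n-1}-1)g+n(n-1)(h^{n-2}-1)=0. \tag{5}$$

If $h$ is constant, all coefficients in (5) vanish, so $h=1$, as required. Suppose that $h$ is nonconstant, and put $p=n-1$. We complete the square in (5), using $(h^n-1)(h^{n-2}-1)=(h^p-1)^2-h^{p-1}(h-1)^2$, and obtain

$$(n-2)\big[p(h^n-1)g-n(h^p-1)\big]^2=nK(h),\qquad K(w)=p^2w^{p-1}(w-1)^2-(w^p-1)^2. \tag{6}$$

The polynomial $K$ has degree $2p$, with $K(0)\ne0$ and

$$K(e^{2t})=4e^{2pt}\big(p^2\sinh^2t-\sinh^2pt\big).$$

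Expansion at $t=0$ shows that $w=1$ is a zero of order $4$. At a multiple zero $w=e^{2t}\ne1$ we would have

$$\sinh^2pt=p^2\sinh^2t\ne0,\qquad \sinh pt\cosh pt=p\sinh t\cosh t .$$

Squaring the second equation and dividing by the first gives $\cosh^2pt=\cosh^2t$. Then $\sinh^2pt=\sinh^2t$, which contradicts the first equation.

So $K$ has $2p-4\geq5$ simple zeros. By (6), $h$ takes each of them only with even multiplicity. Lemma 2.1(ii), applied to five of them, gives $3T(r,h)\le(\frac52+o(1))T(r,h)$, a contradiction. □

## 3 The Proofs of Theorems 1.3 and 1.2

**Proof of Theorem 1.3:** After a rotation we may take $\theta=0$. Put $\kappa=\pi/(2\varepsilon)$. The function

$$\varphi(\zeta)=\Big(\frac{1+\zeta}{1-\zeta}\Big)^{1/\kappa}$$

maps $\mathbb D$ conformally onto the angle $|\arg z|<\varepsilon$, so Lemma 2.2 applies to $f\circ\varphi$ and $g\circ\varphi$. If these functions satisfied (3), then $f$ and $g$ would satisfy (3) throughout $\mathbb C$ by the identity theorem. Lemma 2.3 would then give $f\equiv g$. Therefore

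$$T(t,f\circ\varphi)=O\Big(\log\frac1{1-t}\Big)\qquad(t\to1,\ t\notin E),$$

where $\int_E dt/(1-t)<\infty$.

Let $\nu(s)$ count the $a$-points of $f\circ\varphi$ in $|\zeta|\le s$. The interval $[\frac{1+s}2,\frac{3+s}4]$ has measure $\log2$ with respect to $dt/(1-t)$. For $s$ near $1$ it therefore contains a point $t\notin E$. The first main theorem gives

$$\frac{1-s}2\,\nu(s)\le\nu(s)\log\frac ts\le T(t,f\circ\varphi)+O(1)=O\Big(\log\frac1{1-s}\Big). \tag{7}$$

Suppose that $|\arg z|\le\varepsilon/2$ and $1\le|z|\le r$. Then $w=z^\kappa$ satisfies $|\arg w|\le\pi/4$ and $1\le|w|\le r^\kappa$. The preimage $\zeta=(w-1)/(w+1)$ of $z$ thus satisfies

$$1-|\zeta|\ge\frac{1-|\zeta|^2}2=\frac{2\operatorname{Re}w}{|w+1|^2}\ge\frac1{3r^\kappa}.$$

By (7) with $s=1-1/(3r^\kappa)$, the number of $a$-points of $f$ in this region is $O(r^\kappa\log r)$. There are only finitely many further $a$-points with $|z|<1$. □

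**Proof of Theorem 1.2:** Since $g\in M(\rho(r))$, it is nonconstant. If $f\not\equiv g$, Theorem 1.3 bounds the number of $a$-points of $f$ in $\Omega(\theta-\frac\varepsilon2,\theta+\frac\varepsilon2,r)$ by a fixed power of $r$, for every $a$ and all large $r$. As $\rho(r)\to\infty$, equation (2), with $\varepsilon/2$ in place of $\varepsilon$, then fails for every $a$. This contradicts the assumption that $\arg z=\theta$ is a Borel direction. Hence $f\equiv g$. □
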